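# An elementary proof of the fixed-dimension limit theorem for network-constrained regularization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The network-constrained estimator of Li and Li (2008) minimizes a residual sum of squares plus a lasso penalty and a graph Laplacian penalty. Their main theorem gives its limit distribution when the number of predictors is fixed, the limiting Gram matrix is non-singular and both tuning parameters, divided by $\sqrt n$, converge. The standard proof of such a result establishes convergence of a random criterion function and then quotes a theorem on minimizers of convex processes.

**Results:** We prove the theorem under the same assumptions without either step. We subtract the first-order equation of the limit problem from that of the estimator. Because the sign function is monotone, the non-smooth term can be dropped, and the Cauchy–Schwarz inequality gives an explicit bound that implies the theorem. The same subtraction proves Li and Li's grouping bound for two standardized predictors linked only to each other, without their assumption that the two estimates share a sign.

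**Conclusions:** Both theorems follow from one-variable calculus, one inequality for vectors and textbook limit theorems for random vectors. No argmin theorem, uniform convergence or preliminary proof of consistency is needed.

## 1 INTRODUCTION

Genes that interact in a known pathway often have related effects on a phenotype. Li and Li (2008) built this information into linear regression by adding a quadratic penalty, defined by the pathway graph, to the lasso (Tibshirani, 1996). They stated two theorems. The first bounds the difference between the estimates for two linked predictors. The second, their main theoretical result, identifies the limit distribution of the estimator for a fixed number of predictors. They deferred its proof to a working paper (Li and Li, 2007) and described it as parallel to the proof for the fused lasso (Tibshirani *et al.*, 2005).

Limit theorems of this form go back to Knight and Fu (2000). Their argument has been adapted to general quadratic penalties (Slawski *et al.*, 2010) and general convex penalties (Hejný *et al.*, 2024). It shows that a rescaled criterion converges and then passes from functions to their minimizers. That passage is the hard step, and it is usually quoted, for example from Geyer (1996). Hjort and Pollard (1993) give a short route through it, by comparing the estimator with the minimizer of a simpler criterion built from the same data. Their route still requires a uniform approximation of the criterion and a lemma on the nearness of minimizers.

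Other work starts from optimality conditions. Zhou (2014) and Ewald and Schneider (2020) used them to describe the finite-sample law of the lasso. Asymptotic theory has been based on generalized equations (King and Rockafellar, 1993), variational inequalities (Lu *et al.*, 2017) and proximal operators (Quaini and Trojani, 2022). Closest to this article, Hejný *et al.* (2024) write down the optimality conditions of both the sample problem and the limit problem. After obtaining weak convergence by the Knight–Fu argument, they use these conditions to prove convergence of sparsity patterns. Their proof of that result uses tightness, a partition by patterns and Hausdorff convergence of subdifferentials.

In this article, we show that subtracting the two optimality conditions already proves the limit theorem. The ingredients are classical, and the idea of comparing two problems driven by the same noise is that of Hjort and Pollard (1993). Our contribution is the resulting short proof, in which one inequality gives the uniqueness of the limit, its continuity in the noise and the convergence of the estimator.

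Section 2 defines the estimator and proves two small lemmas. Section 3 proves the grouping bound and the limit theorem. Section 4 checks the ordinary central limit theorem for the noise, which the earlier proofs also need. Section 5 compares the arguments.

## 2 THE NETWORK-CONSTRAINED ESTIMATOR

Let $y\in\mathbb R^n$ be the response, and let $X$ be an $n\times p$ design matrix with rows $x_i^T$ and columns $X_j$. The predictors are the vertices of a graph without loops, with edge weights $w(j,k)>0$ and degrees $d_j=\sum_{k\sim j}w(j,k)$. The normalized Laplacian is the symmetric matrix $L$ defined by

$$
u^TL\theta=\sum_{j\sim k}\Big(\frac{u_j}{\sqrt{d_j}}-\frac{u_k}{\sqrt{d_k}}\Big)\Big(\frac{\theta_j}{\sqrt{d_j}}-\frac{\theta_k}{\sqrt{d_k}}\Big)w(j,k), \tag{1}
$$

where each edge is counted once. We write $\|\cdot\|$ for the Euclidean norm and the associated matrix norm, $|\cdot|_1$ for the $L_1$-norm, and $\mu(A)$ for the smallest eigenvalue of a symmetric matrix $A$.

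For $\lambda_1,\lambda_2\ge0$, the estimator $\hat\beta$ is a minimizer of

$$
Q(\theta)=\|y-X\theta\|^2+\lambda_1|\theta|_1+\lambda_2\,\theta^TL\theta. \tag{2}
$$

A minimizer exists. If $\lambda_1>0$, then $Q$ is continuous and tends to infinity with $\|\theta\|$; if $\lambda_1=0$, the problem is one of linear least squares. When there are several minimizers, any measurable choice is allowed.

### 2.1 First-order equation and a basic inequality

Define $\operatorname{Sgn}(x)=\{\operatorname{sgn}(x)\}$ for $x\ne0$, and $\operatorname{Sgn}(0)=[-1,1]$.

**LEMMA 1.** *(i) Let $f:\mathbb R\to\mathbb R$ be differentiable and $\lambda\ge0$. If $x$ minimizes $f+\lambda|\cdot|$, then $f'(x)+\lambda s=0$ for some $s\in\operatorname{Sgn}(x)$.*

*(ii) If $s\in\operatorname{Sgn}(x)$ and $s'\in\operatorname{Sgn}(x')$, then $(x-x')(s-s')\ge0$.*

PROOF. (i) If $x\neq0$, differentiate. If $x=0$, the two one-sided derivatives give $|f'(0)|\le\lambda$.

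(ii) The product equals $(|x|-s'x)+(|x'|-sx')$, and both terms are non-negative. ∎

Applying part (i) to each coordinate of (2) gives

$$
X^T(y-X\hat\beta)=\tfrac12\lambda_1s+\lambda_2L\hat\beta,\qquad s_j\in\operatorname{Sgn}(\hat\beta_j)\ \text{ for all } j. \tag{3}
$$

The next lemma is the standard estimate for strongly monotone equations. The same calculation shows that proximal maps are non-expansive (Moreau, 1965).

**LEMMA 2.** *If $A$ is symmetric and $h^Te\ge0$, then $\mu(A)\|h\|\le\|Ah+e\|$.*

PROOF. We have $\mu(A)\|h\|^2\le h^TAh\le h^T(Ah+e)\le\|h\|\,\|Ah+e\|$. ∎

## 3 PROPERTIES OF THE ESTIMATOR

### 3.1 The grouping effect

The grouping bound shows the method in one dimension. It is not used later.

**THEOREM 1.** *Let $\lambda_1\ge0$ and $\lambda_2>0$. Suppose that vertices $j$ and $k$ are linked only to each other and that $\|X_j\|=\|X_k\|=1$. With $\rho=X_j^TX_k$,*

$$
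|\hat\beta_j-\hat\beta_k|\le\frac{\|y\|}{2\lambda_2}\sqrt{2(1-\rho)}.
$$

PROOF. Put $r=y-X\hat\beta$ and $h=\hat\beta_j-\hat\beta_k$. Since $d_j=d_k=w(j,k)$, Equation (1) gives $(L\hat\beta)_j=h$ and $(L\hat\beta)_k=-h$. Subtracting row $k$ of (3) from row $j$ gives

$$
2\lambda_2h+\tfrac12\lambda_1(s_j-s_k)=(X_j-X_k)^Tr .
$$

By Lemmas 1(ii) and 2, $2\lambda_2|h|\le\|X_j-X_k\|\,\|r\|$. Finally, $\|X_j-X_k\|^2=2(1-\rho)$ and $\|r\|^2\le Q(\hat\beta)\le Q(0)=\|y\|^2$. ∎

Since $\|y\|\le|y|_1$, this contains Theorem 1 of Li and Li (2008), which also assumes $\hat\beta_j\hat\beta_k>0$. Subtracting two rows is the argument of Zou and Hastie (2005) for the elastic net. For that estimator, Zhou (2013) removed the sign assumption.

### 3.2 Asymptotic property

Fix $p$, the graph and $\beta\in\mathbb R^p$, and suppose that $y=X\beta+\epsilon$. Let $\hat\beta_n$ minimize (2) with non-negative tuning parameters $\lambda_n^{(1)}$ and $\lambda_n^{(2)}$. Put

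$$
C_n=\frac1nX^TX,\qquad W_n=\frac1{\sqrt n}X^T\epsilon .
$$

Li and Li (2008) assume i.i.d. observations with errors of mean $0$ and variance $\sigma^2$. We cover both the random-design and the fixed-design readings of this assumption.

- **(R)** The pairs $(x_i,\epsilon_i)$ are i.i.d., with $E(\epsilon_i\mid x_i)=0$ and $E(\epsilon_i^2\mid x_i)=\sigma^2<\infty$.
- **(F)** The errors are i.i.d. with mean $0$ and variance $\sigma^2<\infty$, and $x_1,x_2,\dots$ is a deterministic sequence. Deterministic rows that change with $n$ are also allowed, provided that $\max_{i\le n}\|x_i\|^2/n\to0$.

**THEOREM 2.** *Assume (R) or (F). Suppose that $\lambda_n^{(l)}/\sqrt n\to\lambda_0^{(l)}\in[0,\infty)$ for $l=1,2$, and that $C_n$ converges in probability to a non-singular constant matrix $C$. For $z\in\mathbb R^p$, define*

$$
V_z(u)=-2u^Tz+u^TCu+\lambda_0^{(1)}\Big\{\sum_{j:\beta_j\ne0}u_j\operatorname{sgn}(\beta_j)+\sum_{j:\beta_j=0}|u_j|\Big\}+2\lambda_0^{(2)}u^TL\beta .
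$$

*Then $V_z$ has a unique minimizer $T(z)$, and*

$$
\sqrt n(\hat\beta_n-\beta)=T(W_n)+o_P(1)\ \to^d\ T(W),\qquad W\sim N(0,\sigma^2C).
$$

By (1), $V_W$ is exactly the function $V$ in Theorem 2 of Li and Li (2008). The sampling assumptions enter only through the central limit theorem

$$
W_n\to^d W, \tag{4}
$$

which is checked in Section 4.

PROOF. Write $a=\lambda_0^{(1)}/2$ and $b=\lambda_0^{(2)}$. The matrix $C$ is a non-singular limit of non-negative definite matrices, so $\mu(C)>0$.

*Step 1: the limit equation.* The function $V_z$ is continuous and tends to infinity with $\|u\|$, so it has a minimizer $v$. Differentiating in the coordinates with $\beta_j\neq0$, and using Lemma 1(i) in the others, gives

$$
Cv+at+bL\beta=z,\qquad
\begin{cases}t_j=\operatorname{sgn}(\beta_j)&\text{if }\beta_j\ne0,\\ t_j\in\operatorname{Sgn}(v_j)&\text{if }\beta_j=0.\end{cases} \tag{5}
$$

Let $(v',t')$ satisfy (5) with $z'$ in place of $z$. Then $C(v-v')+a(t-t')=z-z'$, and $(v-v')^T(t-t')\ge0$ by Lemma 1(ii). Lemma 2 gives

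$$
\mu(C)\|v-v'\|\le\|z-z'\|.
$$

Hence the minimizer $T(z)$ is unique and $T$ is continuous.

*Step 2: subtraction.* Put $u_n=\sqrt n(\hat\beta_n-\beta)$ and

$$
A_n=C_n+\frac{\lambda_n^{(2)}}{n}L,\qquad a_n=\frac{\lambda_n^{(1)}}{2\sqrt n},\qquad b_n=\frac{\lambda_n^{(2)}}{\sqrt n}.
$$

Substituting $y=X\beta+\epsilon$ into (3) and dividing by $\sqrt n$ gives

$$
A_nu_n+a_ns+b_nL\beta=W_n,\qquad s_j\in\operatorname{Sgn}(\beta_j+u_{nj}/\sqrt n). \tag{6}
$$

Let $v_n=T(W_n)$, and let $t$ accompany it in (5). Subtracting (5) from (6) cancels the noise:

$$
A_n(u_n-v_n)+a_n(s-t)=(C-A_n)v_n+(a-a_n)t+(b-b_n)L\beta .
$$

Let $E_n$ be the event that $|v_{nj}|<\sqrt n\,|\beta_j|$ for every $j$ with $\beta_j\ne0$. On $E_n$,

$$
t_j\in\operatorname{Sgn}(\beta_j+v_{nj}/\sqrt n)\quad\text{for all } j,
$$

because $\beta_j+v_{nj}/\sqrt n$ has the sign of $\beta_j$ when $\beta_j\ne0$, and the sign of $v_{nj}$ when $\beta_j=0$. Lemma 1(ii) therefore gives $(u_n-v_n)^T(s-t)\ge0$. Since $\|t\|\le\sqrt p$, Lemma 2 shows that on $E_n$,

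$$
\mu(A_n)\,\|u_n-v_n\|\le\|A_n-C\|\,\|v_n\|+|a_n-a|\sqrt p+|b_n-b|\,\|L\beta\|. \tag{7}
$$

*Step 3: passage to the limit.* By (4) and the continuous mapping theorem, $v_n\to^dT(W)$. In particular, $v_n=O_P(1)$, so $P(E_n)\to1$. By assumption, $(A_n,a_n,b_n)\to(C,a,b)$ in probability. Thus the right side of (7) is $o_P(1)$, while $\mu(A_n)\to\mu(C)>0$ in probability. It follows that $u_n=v_n+o_P(1)$, and Slutsky's lemma gives $u_n\to^dT(W)$. ∎

## 4 APPLICATION TO RANDOM AND FIXED DESIGNS

It remains to check (4). This is the usual calculation for unpenalized least squares.

Under (R), $E\|x_1\|^2$ is finite, since otherwise the strong law would give $\operatorname{tr}C_n\to\infty$. Hence $C=E(x_1x_1^T)$. The vectors $x_i\epsilon_i$ are i.i.d. with mean $0$ and covariance $\sigma^2C$, so (4) is the classical central limit theorem.

Under (F), put $m_n=\max_{i\le n}\|x_i\|/\sqrt n$. For rows that change with $n$, we assumed $m_n\to0$. For a single sequence this is automatic. Indeed,

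$$
\frac{\|x_n\|^2}{n}=\operatorname{tr}C_n-\frac{n-1}{n}\operatorname{tr}C_{n-1}\to0,
\qquad
m_n^2\le\max_{i\le k}\frac{\|x_i\|^2}{n}+\sup_{i>k}\frac{\|x_i\|^2}{i},
$$

and we let first $n$ and then $k$ tend to infinity.

We use the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). Let $Y_{n1},\dots,Y_{nn}$ be independent centered vectors with $\sum_i\operatorname{Cov}(Y_{ni})\to\Sigma$, and suppose that $\sum_iE\{\|Y_{ni}\|^2I(\|Y_{ni}\|>\eta)\}\to0$ for every $\eta>0$. The theorem states that $\sum_iY_{ni}\to^dN(0,\Sigma)$.

For $Y_{ni}=x_i\epsilon_i/\sqrt n$, the covariances sum to $\sigma^2C_n$. The second sum is at most

$$
\operatorname{tr}(C_n)\,E\{\epsilon_1^2\,I(m_n|\epsilon_1|>\eta)\},
$$

which tends to zero by dominated convergence. This proves (4).

Some condition on rows that change with $n$ is necessary. If $p=1$, $X=(\sqrt n,0,\dots,0)^T$ and there is no penalty, then $C_n=1$ but $\sqrt n(\hat\beta_n-\beta)=\epsilon_1$, which need not be normal.

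The unit-length scaling in Theorem 1 is not imposed in Theorem 2, where it would force $C=0$. The compatible scaling is $\|X_j\|^2=n$, as in Li and Li (2010). If the columns of $X$ are centered, centering $y$ changes (2) only by a constant and does not affect the estimator.

## 5 DISCUSSION

We have proved both theorems of Li and Li (2008) by subtracting first-order equations. A proof along the lines of Knight and Fu (2000) needs the central limit theorem (4), convergence of the rescaled criterion, uniqueness of the limiting minimizer and an argmin theorem. The proof above keeps (4) and replaces the other three by two applications of Lemma 2. It never compares values of the sample and limit criteria. It also needs no advance bound on the estimator, because both $E_n$ and the right side of (7) involve $v_n$ rather than $u_n$.

The three steps apply unchanged in somewhat greater generality. Assumptions (R) and (F) may be replaced by (4) with any limit law $W$, whether or not it is normal or has a density. The tuning parameters may depend on the data, provided that $\lambda_n^{(l)}/\sqrt n$ converges in probability to a constant. The matrix $L$ may be any fixed non-negative definite matrix. The choice $L=0$ gives the lasso limit of Knight and Fu (2000), and $L=I$ gives the limit for the unrescaled elastic net.

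Equation (5) also describes the limit. If $a=0$ or no coefficient of $\beta$ is zero, then

$$
T(W)=C^{-1}\{W-a\operatorname{sgn}(\beta)-bL\beta\},
$$

which is normal in the setting of Theorem 2. If instead $\beta=0$, then $T(z)=0$ exactly when $\max_j|z_j|\le a$. Necessity follows from (5), and sufficiency from the bound $V_z(u)\ge u^TCu$ for such $z$. When $a>0$ and $\sigma>0$, the limit therefore has an atom of mass strictly between $0$ and $1$. The remark of Li and Li (2008) that the estimates are bivariate normal when $p=2$ thus needs a proviso, although their theorem is unaffected.

Like the original theorem, our result is restricted to squared-error loss, fixed $p$ and non-singular $C$. Argmin theorems remain the more general tool, since they also apply to convex losses whose first-order equations do not have the simple form (3).
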